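# Estimating the Precision Makes the Conditional Pólya Tree Test Asymptotically Most Powerful

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from two unknown continuous distributions, the conditional Pólya tree procedure of Holmes, Caron, Griffin and Stephens yields a Bayes factor for their equality that depends only on the ranks and on a precision parameter $c$. We ask how much power the resulting test loses to an oracle who is told both distributions. With $c$ fixed the test is consistent, but blind to contiguous alternatives. With $c$ estimated by empirical Bayes, the loss tends to zero with the significance level, uniformly over all sample sizes and all effect sizes, when the log likelihood ratio is bounded and has Hölder smoothness above $1/2$. The empirical Bayes statistic also satisfies a Wilks-type theorem and a finite-sample tail bound. For the default Beta parameters $cm^2$ we determine exactly the local directions in which the loss vanishes. The Gaussian mean shift lies on the boundary, with a limiting loss of about $0.29$.

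## 1 Introduction

Let $\mathbf y^{(1)}$ and $\mathbf y^{(2)}$ be independent random samples from continuous distributions $F^{(1)}$ and $F^{(2)}$, and consider
$$H_0:F^{(1)}=F^{(2)}\quad\text{versus}\quad H_1:F^{(1)}\ne F^{(2)}.$$
The conditional procedure of Holmes et al. (2015, Section 4) halves the pooled sample repeatedly and multiplies Bayes factors for the resulting $2\times2$ tables. They calibrate it by its null quantile. Following Berger and Guglielmi (2001), they suggest maximising the marginal likelihood over the precision $c$ when no subjective value is available. They prove consistency under $H_0$ for a truncated tree and fixed $c$, and leave consistency under $H_1$ open.

In this article we compare the test with the best test for the alternative that actually holds. The difference in power is called the *shortcoming*. We find that estimating $c$ decides the comparison: as the level decreases, the maximal shortcoming over a smoothness class tends to one if $c$ is fixed and to zero if $c$ is estimated.

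The level has to decrease, because at a fixed level a test can be nearly optimal in only finitely many orthogonal directions (Janssen, 2000). Vanishing shortcoming was established for multinomial likelihood ratio tests by Oosterhoff and van Zwet (1972) and for exponential families by Kallenberg (1978); see also Inglot et al. (2000). The closest nonparametric work is Ducharme and Ledwina (2003), who prove efficiency of a data-driven two-sample rank test along alternatives that approach the null at intermediate rates. For fixed alternatives the corresponding property is second-order optimality, studied on finite alphabets by Zhou et al. (2020) and Harsha et al. (2026). We obtain a single finite-sample bound for continuous data that covers the whole range from contiguous to fixed alternatives. We know of no earlier bound of this kind for a distribution-free test.

Section 2 defines the Bayes factor and the criterion. Section 3 treats fixed $c$ and Section 4 estimated $c$. Section 5 determines how the loss depends on the direction of the alternative. Section 6 discusses related work and Section 7 concludes.

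## 2 The conditional Pólya tree Bayes factor

Let the sample sizes be $n_1,n_2$, with $n=n_1+n_2$. We assume throughout that $\beta=n_1/n\in[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\in(0,1/2)$. Put $I_i=1$ if the $i$th smallest pooled observation belongs to the first sample, and $I_i=0$ otherwise.

The *blocks* of depth $d$ are the sets of ranks
$$\{i:\lfloor nr/2^d\rfloor<i\le\lfloor n(r+1)/2^d\rfloor\},\qquad 0\le r<2^d.$$
Block $j$ has $N_j$ elements, $K_j$ of them with label 1, and children $j0$ and $j1$. A block of depth $m-1$ with $N_j\ge2$ is a *junction* of level $m$. There are $n-1$ junctions, all of level at most $\lceil\log_2n\rceil$.

Write $P_0$ for the null law. Given the counts down to depth $m-1$, the variables $X_j=K_{j0}$ at level $m$ are independent and hypergeometric under $P_0$. The likelihood ratio of the extended hypergeometric law with log odds ratio $\psi$ is
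$$L_j(\psi)=e^{\psi X_j-A_j(\psi)},\qquad A_j(\psi)=\log E_0[e^{\psi X_j}\mid K_j].$$
Let $\lambda_j(\alpha)$ be the average of $L_j(\operatorname{logit}\theta-\operatorname{logit}\theta')$ over independent $\theta,\theta'\sim\mathrm{Beta}(\alpha,\alpha)$. The reciprocal of the untruncated conditional Bayes factor, and its empirical Bayes log version, are
$$\Lambda(c)=\prod_j\lambda_j(c\rho_{m(j)}),\qquad T=\sup_{c>0}\log\Lambda(c),$$
where $m(j)$ is the level of $j$. We consider the default weights $\rho_m=m^2$ and the geometric weights $\rho_m=4^m$. Statements apply to both unless one is specified.

Both statistics are distribution-free, and $E_0\Lambda(c)=1$. The corresponding tests reject for large values and have exact level $\gamma$, with randomisation at the critical value. We write $\ell=\log(1/\gamma)$ and $z=\Phi^{-1}(1-\gamma)$.

### 2.1 Alternatives and shortcoming

Let $H=\beta F^{(1)}+(1-\beta)F^{(2)}$, and define $\pi$ on $[0,1]$ by
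$$\pi(H(y))=\beta\,\frac{dF^{(1)}}{dH}(y).$$
Then $\int\pi=\beta$, and $\delta=\|\pi-\beta\|_2$ measures the effect size. Fix $M\ge4$. For $0<s\le1$, let $\mathcal C_s$ be the set of all $(n_1,n_2,F^{(1)},F^{(2)})$ with $\delta>0$ and
$$\varepsilon\le\pi\le1-\varepsilon,\qquad |\pi(u)-\pi(v)|\le M\delta|u-v|^s.$$
No relation between $n$ and $\delta$ is imposed. For suitable $\varepsilon$ and $M$, the class $\mathcal C_1$ contains the logistic and Cauchy location shifts of bounded size.

**Definition 2.1.** The *power envelope* at an alternative is the greatest power attainable there by a test that has level $\gamma$ under every continuous null. The *maximal shortcoming* $\mathrm{Sh}_\gamma(s)$ of a test is the supremum over $\mathcal C_s$ of the envelope minus its power.

We also use local alternatives, which need no smoothness or boundedness. Let $\int_0^1g=0$ and $\|g\|_2=1$. Let $U_1<\dots<U_n$ be the pooled data transformed by a continuous null distribution function. A sequence of alternatives has *direction* $g$ and *strength* $a$ if its log likelihood ratio against that null is
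$$W=aY_n(g)-a^2/2+o_{P_0}(1),\qquad Y_n(g)=\frac{\sum_i(I_i-\beta)g(U_i)}{\sqrt{n\beta(1-\beta)}}.$$
In a regular parametric family, $g$ is the normalised score on the quantile scale. The envelope tends to $\Phi(a-z)$, and a linear rank test attains it (Hájek et al., 1999).

## 3 The procedure with fixed precision

We first settle consistency, without truncation.

**Theorem 3.1.** Fix $c>0$ and continuous $F^{(1)},F^{(2)}$, and let $n\to\infty$ with $n_1/n\to\beta$. Under $H_0$, $\Lambda(c)\to0$ in probability. Under $H_1$, both $n^{-1}\log\Lambda(c)$ and $n^{-1}T$ converge in probability to
$$J=\beta\,\mathrm{KL}(F^{(1)}\|H)+(1-\beta)\,\mathrm{KL}(F^{(2)}\|H)>0.$$

**Proof.** See Appendix. ∎

Since the $p$-value is at most $1/\Lambda(c)$, the test attains the optimal Bahadur slope $2J$. Its local behaviour is very different.

**Theorem 3.2.** Let $\rho_m=m^2$, fix $c$ and $\gamma$, and let $n\to\infty$ through powers of two. Against local alternatives of any direction and strength, the power of the test based on $\Lambda(c)$ tends to $\gamma$. In particular $\mathrm{Sh}_\gamma(s)\ge1-\gamma$ for every $s$.

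**Proof.** See Appendix. ∎

## 4 The empirical Bayes procedure

### 4.1 Null distribution

Index the Haar functions $h_j$ by the junctions of the infinite tree, with $2^{m-1}$ of them at level $m$. Put $g_j=\int gh_j$ and
$$u_m=\frac{t}{\rho_m2^m},\qquad w_m=\frac{u_m}{1+u_m}.$$
For independent standard normal variables $Z_j$, define
$$S_a(t)=\frac12\sum_j\left\{w_{m(j)}(ag_j+Z_j)^2-\log(1+u_{m(j)})\right\}.$$

**Theorem 4.1.**

(a) There is a constant $C=C(\varepsilon)$ such that $P_0(T\ge x)\le Cx^2e^{-x}$ for all sample sizes and all $x\ge1$.

(b) Under $H_0$, $T$ converges in distribution to the finite variable $\sup_{t\ge0}S_0(t)$. Under local alternatives of direction $g$ and strength $a$, it converges to $\sup_{t\ge0}S_a(t)$.

**Proof.** See Appendix. ∎

The null limit needs no centring or scaling and does not depend on $\beta$. By (a), the Bayes factor minimised over $c$ is still a valid $p$-value up to a logarithmic factor.

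### 4.2 Uniform optimality

Our main result is the following.

**Theorem 4.2.** Let $1/2<s\le1$. There is a constant $C=C(s,M,\varepsilon)$ such that, for all sufficiently small $\gamma$, the test based on $T$ satisfies
$$\mathrm{Sh}_\gamma(s)\le\begin{cases}C(\log\ell)^{-1/2},&\rho_m=m^2,\\[2pt] C\,\ell^{-(2s-1)/(4s+2)},&\rho_m=4^m.\end{cases}$$

**Proof.** See Appendix. ∎

The test uses none of $s$, $M$ or $\delta$. A standard hypercube argument shows that neither the range of $s$ nor the second rate can be improved.

**Proposition 4.3.** For $0<s\le1$ and sufficiently small $\gamma$, every test of level $\gamma$ has
$$\mathrm{Sh}_\gamma(s)\ge C^{-1}\min\{1,\ell^{-(2s-1)/(4s+2)}\}.$$

**Proof.** See Appendix. ∎

## 5 Sensitivity to the direction of the alternative

Holmes et al. illustrate the estimation of $c$ on Gaussian mean and variance shifts. These have unbounded likelihood ratios and lie outside $\mathcal C_s$. We can treat them, and all other directions, by letting first $n\to\infty$ and then $\gamma\to0$.

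Let $e_m=\sum_{m(j)=m}g_j^2$ be the energy of $g$ at level $m$. Let $\mathcal P_\gamma(a)$ be any limit point, as $n\to\infty$, of the power of the test based on $T$ at strength $a$. At strength $z+v$ the limiting envelope is $\Phi(v)$. Define
$$d_i=(i+1)\log(i+1)+i\log i-(2i+1)\log(i+\tfrac12),\qquad \kappa=\frac1{\log2}\Big(\frac12\sum_{i\ge0}d_i^2\Big)^{1/2}\approx0.75.$$

**Theorem 5.1.** Let $\rho_m=m^2$, fix $v\in\mathbb R$, and let $\gamma\to0$.

(a) For every direction and every $\eta>0$, $\mathcal P_\gamma((1+\eta)z)\to1$.

(b) $\mathcal P_\gamma(z+v)\to\Phi(v)$ if and only if
$$\sum_{r<m\le2r}2^me_m\longrightarrow0\qquad(r\to\infty).$$

(c) For the Gaussian mean shift, every limit point of $\mathcal P_\gamma(z+v)$ is within $10^{-11}$ of $\Phi(v-\kappa)$.

(d) For the Gaussian variance shift, $\mathcal P_\gamma(z+v)\to0$.

If instead $\rho_m=4^m$, then $\mathcal P_\gamma(z+v)\to\Phi(v)$ whenever $2^me_m\to0$. This includes the Gaussian mean shift.

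**Proof.** See Appendix. ∎

By (a), the relative cost in sample size vanishes in every direction. The cost in power separates the standard examples. Under the default weights, the limiting loss maximised over $v$ is $0$ for a logistic shift, about $2\Phi(\kappa/2)-1\approx0.29$ for a Gaussian mean shift, and $1$ for a Gaussian variance shift. The tolerance in (c) allows for a small periodic term caused by the dyadic partition.

## 6 Discussion and related work

The use of a maximised Bayes factor as a frequentist statistic goes back to the multinomial work of Good and Crook (1974). The limit in Theorem 4.1 has the form found by Crainiceanu and Ruppert (2004) for a variance component in a Gaussian mixed model. Here the model is a tree of $n-1$ dependent tables, most of them very small, and the supremum runs over all $c>0$. The order of limits in Section 5 is that of Wieand (1976).

Each $\lambda_j$ is a conditional e-variable of the kind compared by Wang et al. (2026). Ma and Bruni (2024) justify trees split at empirical medians by partial likelihood. Hájek (1974) showed that ranks suffice for the optimal Bahadur slope, and Ramdas (2026) studies log-optimal two-sample betting. The new content of Theorem 3.1 is therefore only that this particular Bayes factor is consistent and attains that slope. Ramdas also shows that, on a fixed finite alphabet, permutation calibration recovers the local power of the classical likelihood ratio test. By Theorem 3.2, calibration alone is not enough for the full Pólya tree.

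Geometrically growing Beta parameters were used for density estimation by Castillo (2017). Szabó et al. (2013) showed that empirical Bayes rescaling of a Gaussian prior adapts to half a derivative beyond the regularity of the prior. This helps explain Theorem 4.2: the default tree has essentially no regularity, and half a derivative is what vanishing shortcoming requires. The mixture in Proposition 4.3 is of the type in Ingster and Suslina (2003).

## 7 Conclusions

Estimating one hyperparameter turns the conditional Pólya tree test from a test with no local power into one that is asymptotically uniformly most powerful over the classes $\mathcal C_s$ with $s>1/2$. The values of $c$ that matter against weak alternatives are of order $n$, so a numerical grid for $c$ should grow with the sample size.

These results concern small levels, and the convergence is slow. They do not say that the loss is negligible at $\gamma=0.05$. We also do not claim that the rate in Theorem 4.2 is sharp for the default weights.

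## Appendix: Proofs

Constants in $C$, $\lesssim$ and $\asymp$ depend only on $\varepsilon,s,M$, and on $c$ when it is fixed. We use three standard facts.

* **(F1)** A hypergeometric variable with population size $N$ is distributed as a sum of at most $N$ independent Bernoulli variables (Vatutin and Mikhailov, 1982).
* **(F2)** A sum of independent Bernoulli variables with variance $\sigma^2$ has point masses at most $C/\sigma$. The $\mathrm{Binomial}(N,K/N)$ law gives $K$ mass at least $1/(C\sqrt N)$.
* **(F3)** Under $P_0$, replacing $g(U_i)$ in $Y_n(g)$ by deterministic rank scores whose step functions converge to $g$ in $L^2$ changes $Y_n(g)$ by $o_P(1)$ (Hájek et al., 1999, Chapter 6).

### A single junction

Drop the index $j$ and condition on $K$. Let $\mu,\sigma^2$ be the null mean and variance of $X$, and let $P_\psi$ be its extended hypergeometric law. Tilting preserves the representation (F1), so $|A'''|\le A''\le N/4$. Hence
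$$\sigma^2e^{-|\psi|}\le A''(\psi)\le\sigma^2e^{|\psi|},\qquad A(\psi)-\mu\psi\ge\tfrac13\sigma^2\min(\psi^2,|\psi|).\tag{1}$$

**Lemma A.1.** For all $\alpha>0$:

(a) $\log\lambda(\alpha)\ge\log L(\psi)-\alpha\psi^2/8-3\log(1+N/\alpha)$ for every $\psi$ and every value of $X$;

(b) $\alpha\,\partial_\alpha\log\lambda(\alpha)\le2\min(1,N/\alpha)$;

(c) $E_0\sup_{\alpha'\le\alpha}\lambda(\alpha')\le1+2\alpha N$;

(d) $E_0[\lambda(\alpha);|X-\mu|\le y]\le C\sqrt\alpha\,y/\sigma^2$ whenever $0<\sigma\le y\le\sigma^2/6$.

*Proof.* The logit of a $\mathrm{Beta}(\alpha,\alpha)$ variable has density $C_\alpha e^{-\alpha V}$, where
$$V(\eta)=2\log\cosh(\eta/2),\qquad C_\alpha=\frac{\Gamma(\alpha+1/2)}{2\sqrt\pi\,\Gamma(\alpha)}\le\min(\alpha/2,\sqrt\alpha).$$
Its variance is $2\Psi'(\alpha)$, where $\Psi$ is the digamma function and $\Psi'(\alpha)\le\alpha^{-1}+\alpha^{-2}$. We have $V''=(1-V'^2)/2$, $V\ge V'^2$, and
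$$\partial_\alpha\log C_\alpha=\Psi(\alpha+\tfrac12)-\Psi(\alpha)\le\min\{1/\alpha,\Psi'(\alpha)/2\}.\tag{2}$$

(a) Let $\eta,\eta'$ be independent logits with parameter $\alpha+N$. Change measure from the prior to the law of $(\eta+\psi/2,\eta'-\psi/2)$. By (2) and $V''\le1/2$, each coordinate costs at most $\log(1+N/\alpha)+\alpha\psi^2/16$ in Kullback–Leibler divergence. Moreover,
$$E\log L(\psi+\eta-\eta')\ge\log L(\psi)-\frac N2\Psi'(\alpha+N)\ge\log L(\psi)-\frac N{\alpha+N}.$$
Since $N/(\alpha+N)\le\log(1+N/\alpha)$, Jensen's inequality gives (a).

(b) Write $\tilde E$ for posterior expectation. Then
$$\partial_\alpha\log\lambda=2\,\partial_\alpha\log C_\alpha-\tilde E[V(\eta)+V(\eta')],$$
so (2) gives the bound 2. Let $\zeta$ be minus the $\eta$-derivative of the log posterior density, and put $y=\tilde EV'(\eta)^2$. Integration by parts gives
$$\tilde E\zeta^2=\tilde E\,\partial_\eta\zeta\le\alpha/2+N/4,\qquad \tilde E[V'(\eta)\zeta]=\tilde EV''(\eta)=(1-y)/2.$$
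By Cauchy–Schwarz, $(1-y)^2\le y(2\alpha+N)$. Thus $\tilde EV(\eta)\ge y\ge1/(2\alpha+N+2)$, and likewise for $\eta'$. As $N\ge2$,
$$\alpha\,\partial_\alpha\log\lambda\le1+\frac1\alpha-\frac{2\alpha}{2\alpha+N+2}\le\frac{N+4}{2\alpha}\le\frac{2N}\alpha.$$

(c) For $\alpha'\le\alpha$ the prior density of $\psi$ is symmetric and at most $\alpha/2$. Therefore
$$\lambda(\alpha')\le\frac{L(\infty)+L(-\infty)}2+\frac\alpha2\sum_\pm\int_0^\infty|L(\pm\psi)-L(\pm\infty)|\,d\psi.$$
The first term has mean 1. If $b$ is the largest possible value of $X$, then
$$E_0|L(\psi)-L(\infty)|=2P_\psi(X<b)\le2\{b-A'(\psi)\}.$$
The right side integrates over $\psi>0$ to $-2\log P_0(X=b)\le2N\log2$. The negative half-line is treated in the same way.

(d) We have $P_\psi(|X-\mu|\le y)\le\exp\{|\psi|y-A(\psi)+\mu\psi\}$. For $|\psi|\ge6y/\sigma^2$, (1) bounds this by $\exp\{-\sigma^2\min(\psi^2,|\psi|)/6\}$. So the probability integrates over $\psi$ to at most $Cy/\sigma^2$. The prior density of $\psi$ is at most $\sqrt\alpha$. ∎

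We also need an identity. Put $\hat p_j=K_j/N_j$. Let $Q_{p_0,p_1}$ make the labels in block $j$ independent, with success probabilities $p_0,p_1$ in its two children. Conditioning on the total gives
$$L_j(\operatorname{logit}p_0-\operatorname{logit}p_1)=\frac{Q_{p_0,p_1}(\text{labels})}{Q_{\hat p_j,\hat p_j}(\text{labels})}\cdot\frac{Q_{\hat p_j,\hat p_j}(\text{total}=K_j)}{Q_{p_0,p_1}(\text{total}=K_j)}.\tag{3}$$
Let $G_j$ be the logarithm of the first ratio at $(\hat p_{j0},\hat p_{j1})$. These terms telescope. With $\mathrm{Ber}(I;p)=p^I(1-p)^{1-I}$,
$$\sum_{m(j)\le k}G_j=\max_p\sum_i\log\frac{\mathrm{Ber}(I_i;p(i))}{\mathrm{Ber}(I_i;\beta)},\tag{4}$$
where the maximum is over functions $p$ that are constant on blocks of depth $k$.

### The whole tree under the null

Write $\Lambda_t=\Lambda(n/t)$ and $\Lambda_0=1$. Let $\Lambda_t^{>k}$ be the product over levels above $k$. Lemma A.1(a) with $\psi=0$ gives
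$$\log\Lambda_t^{>k}\ge-3t\sum_{m>k}\rho_m^{-1}.\tag{5}$$
Since $\sum_m\rho_m^{-1}<2$, Lemma A.1(b) gives
$$-\partial_t\log\Lambda_t\le\min(4,2n/t).\tag{6}$$
Let $\mathcal E_x$ be the event that $|X_j-\mu_j|\le\sqrt{nx}$ at the three junctions of levels 1 and 2. By (F1) and Hoeffding's inequality, $P_0(\mathcal E_x^c)\le6e^{-2x}$.

**Lemma A.2.** We have $E_0e^T\le Cn\log n$. There is also $\eta_0=\eta_0(\varepsilon)>0$ such that, for $1\le x\le\eta_0n$,
$$E_0[\Lambda_t;\mathcal E_x]\le C(x/t)^{3/2},\qquad E_0\Big[\sup_{t\ge t_0}\Lambda_t;\mathcal E_x\Big]\le4\int_{t_0}^\infty\min\{1,C(x/t)^{3/2}\}\,dt.\tag{7}$$

*Proof.* By (6),
$$\sup_{t_0\le t\le t_1}\Lambda_t\le\Lambda_{t_1}+\int_{t_0}^{t_1}\min(4,2n/t)\,\Lambda_t\,dt.\tag{8}$$
Hence $E_0\sup_{t\le n^4}\Lambda_t\le Cn\log n$. Applying Lemma A.1(c) level by level,
$$E_0\sup_{t\ge n^4}\Lambda_t\le\exp\Big(2n^{-2}\sum_{m\le\lceil\log_2n\rceil}4^m\Big)\le C.$$
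This proves the first claim.

If $\eta_0$ is small, the constraint at the root puts the label frequencies of both children in $[\varepsilon/2,1-\varepsilon/2]$. All three junctions then have $\sigma_j^2\asymp n$. Integrate out the deeper levels, and apply Lemma A.1(d) three times with $y=\sqrt{nx}$ and $\alpha\le16n/t$. This gives the first bound in (7). The second follows from (8) as $t_1\to\infty$. ∎

### Proof of Theorem 3.1

Under $H_0$, use the first bound in (7) with $t=n/c$ and $x=\sqrt n$.

Under $H_1$, let $W$ be the log likelihood ratio of $(F^{(1)},F^{(2)})$ against $(H,H)$. Then $W/n\to J$, and $Ee^{T-W}\le E_0e^T\le Cn\log n$. By Markov's inequality, $T\le nJ+o_P(n)$.

For the lower bound fix $k$. At a junction of level at most $k$, use (3) with $p_r=(K_{jr}+1)/(N_{jr}+2)$. The log odds ratio is $O(\log n)$, the first ratio is at least $e^{G_j-4}$, and the second is at least $1/(N_j+1)$. Lemma A.1(a) and (5) give
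$$\log\Lambda(c)\ge\sum_{m(j)\le k}G_j-O_k(\log^2n)-\frac{3n}c\sum_{m>k}\rho_m^{-1}.$$
Let $\pi_k$ be the average of $\pi$ over dyadic intervals of length $2^{-k}$. By (4) and the Glivenko–Cantelli theorem,
$$n^{-1}\sum_{m(j)\le k}G_j\longrightarrow\int_0^1\mathrm{KL}\big(\mathrm{Ber}(\pi_k(u))\,\|\,\mathrm{Ber}(\beta)\big)\,du.$$
The right side tends to $J$ as $k\to\infty$, by martingale convergence. ∎

### Proof of Theorem 3.2

Junctions with $N_j=2$ have $\lambda_j=1$ by symmetry. Consider a junction with $N_j=4$ and $K_j=2$. With probability $2/3$ we have $X_j=1$, and then $L_j(\psi)=3/(2+\cosh\psi)$. Since $\alpha\asymp\log^2n$ and $\psi$ has scale $\alpha^{-1/2}$, this gives $\lambda_j\le1-1/(C\log^2n)$. The outcomes $X_j=0,2$ give a common value of $\lambda_j$ greater than 1.

With probability tending to one there are at least $n/C$ such junctions. Indeed, failure is exponentially unlikely for independent labels, and conditioning on their total costs a factor $O(\sqrt n)$. Condition on all the counts down to blocks of size four, and on $X_j$ in the blocks of size four with $K_j\ne2$. Then $\log\Lambda(c)$ is an affine function of a binomial variable. By (F2), for the critical value $q_n$,
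$$P_0\big(|\log\Lambda(c)-q_n|\le n^{1/4}\big)\lesssim n^{-1/4}\log^2n+o(1)\longrightarrow0.$$

For fixed $k$ the first $k$ levels contribute $O_P(\log n)$, by Lemma A.1(a) and Markov's inequality. So with probability tending to one the test agrees with $\varphi_k=1\{\log\Lambda^{>k}_{n/c}>q_n\}$. This test is invariant under permutations $\varpi$ of the $2^k$ blocks of depth $k$.

The power minus $\gamma$ equals $E_0[\varphi_k(e^W-1)]+o(1)$, and $e^W$ is uniformly integrable. Given $\eta>0$, choose a bounded Lipschitz function $f$ such that, for standard normal $Z$,
$$Ef(Z)=0,\qquad E|f(Z)-(e^{aZ-a^2/2}-1)|\le\eta.$$
Let $\bar g_k$ be the dyadic average of $g$ at depth $k$, and let $\tilde Y_n(\bar g_k)$ be the rank version of $Y_n(\bar g_k)$. By (F3), replacing $e^W-1$ with $f(\tilde Y_n(\bar g_k))$ costs at most $\eta+\mathrm{Lip}(f)\|g-\bar g_k\|_2+o(1)$. By invariance,
$$\big|E_0[\varphi_kf(\tilde Y_n(\bar g_k))]\big|^2\le E_0\Big\{\operatorname{ave}_\varpi f\big(\tilde Y_n(\bar g_k\circ\varpi)\big)\Big\}^2.$$
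The statistics on the right are asymptotically jointly normal, with covariances $\langle\bar g_k\circ\varpi,\bar g_k\circ\varpi'\rangle$. For independent uniform $\varpi,\varpi'$, this inner product has mean square $\|\bar g_k\|_2^4/(2^k-1)$. The right side therefore tends to $\{Ef(Z)\}^2=0$ as $n\to\infty$ and then $k\to\infty$. Let $\eta\to0$.

For the last assertion take $g(u)=\sqrt{12}(u-1/2)$ and let $a\to\infty$. ∎

### Proof of Theorem 4.1

(a) For $x\le\eta_0n$, (7) with $t_0=0$ gives $P_0(T\ge x)\le6e^{-2x}+Cxe^{-x}$. For $x>\eta_0n$, use $E_0e^T\le Cn\log n\lesssim x^2$.

(b) Passing to subsequences, assume that $\beta$ converges. At a fixed junction of level $m$ we have $\sigma_j^2\sim\beta(1-\beta)n2^{-m-1}$ in probability. By (F3),
$$Y_j:=(X_j-\mu_j)/\sigma_j=Y_n(h_j)+o_P(1).$$
By Le Cam's third lemma the $Y_j$ converge jointly to $ag_j+Z_j$, where $a=0$ under the null.

At $c=n/t$ the prior law of $\sigma_j\psi$ tends to $N(0,u_m)$, with $u_m$ evaluated at $t'=2\beta(1-\beta)t$. By (1), for bounded $Y_j$, the function $\zeta\mapsto L_j(\zeta/\sigma_j)$ is uniformly bounded and approaches $e^{\zeta Y_j-\zeta^2/2}$ locally uniformly. Thus
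$$\log\lambda_j=\tfrac12\{w_mY_j^2-\log(1+u_m)\}+o_P(1).$$

Since $E_0\Lambda_t^{>k}=1$, (5) shows that $E_0|\Lambda_t^{>k}-1|\to0$ as $k\to\infty$, uniformly in $n$. So $\log\Lambda_t$ converges to the continuous process $S_a(t')$ in finite-dimensional distributions.

By (6), the supremum over $[0,t_0]$ exceeds the maximum over a grid of mesh $h$ by at most $4h$. By (7), taking first $x$ and then $t_0$ large, $\limsup_nP_0(\sup_{t\ge t_0}\Lambda_t>1)$ is arbitrarily small. Contiguity carries these approximations over to the local alternatives. This proves convergence of the supremum, and (a) shows that the limit is finite. ∎

### Proof of Theorem 4.2

Fix an alternative in $\mathcal C_s$, with law $P$, and put $x=n\delta^2\le n$. Let $U_1<\dots<U_n$ be the pooled data transformed by $H$. The log likelihood ratio against $(H,H)$ is
$$W=\sum_i\log\frac{\mathrm{Ber}(I_i;\pi(U_i))}{\mathrm{Ber}(I_i;\beta)}.$$
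Put $r(x)=(x/\log x)^{1/2}$ for $\rho_m=m^2$, and $r(x)=x^{1/(2s+1)}$ for $\rho_m=4^m$. Steps 1–3 show that, for $x$ larger than a constant,
$$P\{W-T>Cr(x)\}\le Cx^{-1/3}.\tag{9}$$

**Step 1: independent labels.** Under $P^*$, let the $U_i$ be uniform order statistics and let the $I_i$ be conditionally independent $\mathrm{Ber}(\pi(U_i))$ variables. Then $P=P^*(\,\cdot\mid\sum_iI_i=n_1)$.

Suppose an event $\mathcal A$ depends only on $U$ and on the labels in one block of depth one. Given these variables, (F2) applied to the other block bounds the probability of $\sum_iI_i=n_1$ by $C/\sqrt n$. Its unconditional probability is at least $1/(C\sqrt n)$. Hence
$$P(\mathcal A)\le CP^*(\mathcal A).\tag{10}$$

**Step 2: a good event.** Choose $D=2^k$ with $D\le x^{1/(2s+1)}<2D$. Let $\mathcal U$ be the event $\max_i|U_i-i/n|\le1/D$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P^*(\mathcal U^c)\le2e^{-2n/D^2}$, and $n/D^2\ge x^{(2s-1)/(2s+1)}$. On $\mathcal U$,
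$$\pi(U_i)\text{ varies by at most }C\delta2^{-ds}\text{ within any block of depth }d\le k.\tag{11}$$

Let $p_j$ be the average of $\pi(U_i)$ over block $j$. Summing over blocks of depth $k$, define
$$\Delta=\sum_j\sum_{i\in j}\log\frac{\mathrm{Ber}(I_i;\pi(U_i))}{\mathrm{Ber}(I_i;p_j)},\qquad\chi=\sum_jN_j(\hat p_j-p_j)^2.$$
Split each sum between the two blocks of depth one. Under $P^*$, given $U\in\mathcal U$, each half is a sum of independent terms. By (11), each half of $\Delta$ has mean and variance at most $CxD^{-2s}\lesssim D$. Each half of $\chi$ has $D/2$ terms with bounded first and second moments.

Apply Chebyshev's inequality and (10) to each half. With $P$-probability at least $1-Cx^{-1/3}$, the event $\mathcal U$ holds, $\Delta\le CD$ and $\chi\le CD$. We work on this event.

Since $\max_j|\hat p_j-p_j|^2\lesssim D^2/n$, all frequencies $\hat p_j$ down to depth $k$ lie in $[\varepsilon/2,1-\varepsilon/2]$ when $x$ is large.

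**Step 3: comparison with the oracle.** At levels up to $k$, put $\psi_j=\operatorname{logit}\hat p_{j0}-\operatorname{logit}\hat p_{j1}$. By (F2) the second ratio in (3) is bounded below, so $\log L_j(\psi_j)\ge G_j-C$. By (4),
$$\sum_{m(j)\le k}\log L_j(\psi_j)\ge W-\Delta-CD\ge W-CD.$$
By convexity, the analogue of $\chi$ at any depth $m\le k$ is at most $\chi$. With (11) this gives
$$n\sum_{m(j)=m}\psi_j^2\lesssim2^m(x2^{-2ms}+D)\lesssim x2^{m(1-2s)},$$
where the last step uses $D^{2s+1}\le x$.

Apply Lemma A.1(a) with these $\psi_j$ up to level $k$, and with $\psi=0$ at the remaining levels. Use concavity of the logarithm within each level. For every $t>0$,
$$W-\log\Lambda_t\lesssim D+\frac xt\sum_{m\le k}\rho_m2^{m(1-2s)}+\sum_{m\ge1}2^m\log\Big(1+\frac t{\rho_m2^m}\Big).\tag{12}$$

For $\rho_m=m^2$, the first sum is bounded because $s>1/2$. Splitting the second at $m=\frac12\log_2t$ bounds it by $C(\sqrt t\log t+t/\log t)$. Taking $t=\sqrt{x\log x}$ makes (12) $O(r(x))$.

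For $\rho_m=4^m$, take $t=D^3$. The middle term is $O(xD^{-2s})=O(D)$, and the last is $\sum_m2^m\log(1+8^{k-m})=O(D)$. This proves (9).

**Step 4: power.** Before sorting, $W$ is a sum of $n$ independent terms, each bounded by $C\|\pi-\beta\|_\infty\lesssim\delta$. Since $\varepsilon\le\pi\le1-\varepsilon$, we have $EW\asymp\operatorname{Var}W\asymp x$. By the Berry–Esseen theorem, $W$ falls in any interval of length $y$ with probability at most $C(y+1)/\sqrt x$.

Every test $\varphi$ of level $\gamma$ satisfies
$$E\varphi\le P(W>\ell-y)+e^{-y},\tag{13}$$
and we take $y=\log\ell$. If $EW\le\ell/2$, Chebyshev's inequality shows that the envelope itself is $O(1/\ell)$.

Otherwise $x\gtrsim\ell$. By Theorem 4.1(a), the critical value of $T$ is at most $\ell+3\log\ell$ for small $\gamma$. By (9), the shortcoming is at most
$$P\{\ell-\log\ell<W\le\ell+3\log\ell+Cr(x)\}+Cx^{-1/3}+\ell^{-1}\lesssim\frac{r(x)+\log\ell}{\sqrt x}+\ell^{-1/3}.$$
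As $r(x)/\sqrt x$ is decreasing, this is $O(r(\ell)/\sqrt\ell)$, which is the stated bound. ∎

### Proof of Proposition 4.3

The classes are nested, so assume $s\ge1/2$. Take a Lipschitz function $\phi$ on $\mathbb R$, supported in $[0,1]$, with unit $L^2$ norm and orthogonal to $1$ and $u$. Put $D=\lfloor\eta z^{2/(2s+1)}\rfloor$ and $a^2=z^2-D/4$. For $\xi\in\{-1,1\}^D$, let
$$g_\xi(u)=a\sqrt{12}\,(u-\tfrac12)+\tfrac12\sqrt D\sum_{i=1}^D\xi_i\,\phi(Du-i+1).$$
Then $\|g_\xi\|_2=z$. Its Hölder seminorm is at most $\sqrt{12}\,z+CD^{s+1/2}\le4z$ if $\eta$ is small.

Take $n_1=n_2$ and densities $1\pm g_\xi/\sqrt n$ on $[0,1]$. These alternatives belong to $\mathcal C_s$ for large $n$. They have strength $z$, so their envelopes tend to $1/2$.

Mix uniformly over $\xi$. Under the mixture, its log likelihood ratio against the uniform null converges in law to
$$a^2/2+aZ_0+\Sigma,\qquad\Sigma=\sum_{i=1}^D\left\{\log\cosh\left(\tfrac14+\tfrac12Z_i\right)-\tfrac18\right\}.$$
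Here $Ee^\Sigma=\cosh^D(1/4)\le e^{D/32}$, so $P(\Sigma>D/16)\le e^{-D/32}$. Also $\ell\ge z^2/2=a^2/2+D/8$. By (13) with $y=D/32$, the limiting average power of any test is at most
$$1-\Phi\{D/(32a)\}+2e^{-D/32}.$$
The maximal shortcoming is therefore at least a constant times $D/z\asymp\ell^{-(2s-1)/(4s+2)}$. ∎

### Proof of Theorem 5.1

Define
$$B(t)=\sum_me_m(1-w_m),\qquad\Omega(t)=\tfrac14\sum_m2^m\{\log(1+u_m)-w_m\},$$
$$R(a)=\inf_t\{a^2B(t)/2+\Omega(t)\}.$$
Both $B$ and $\Omega$ are continuous, $B$ decreases to 0, and $\Omega$ increases to infinity. Hence $R(a)=o(a^2)$. Let $m_t$ be the last level with $u_m\ge1$. Since $2\le u_m/u_{m+1}\le8$, we have $\Omega(t)\asymp2^{m_t}$ for large $t$.

**Step 1: the supremum.** With $Z=\sum_jg_jZ_j$,
$$S_a(t)=\frac{a^2}2+aZ-\frac{a^2}2B(t)-\Omega(t)-a\sum_j(1-w_{m(j)})g_jZ_j+\frac12\sum_jw_{m(j)}(Z_j^2-1).$$
The first random sum is almost surely bounded and tends to 0 as $t\to\infty$. This follows by Abel summation over levels, since $w_m$ is monotone in $m$.

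By Chebyshev's inequality and Borel–Cantelli, $\sum_{m(j)=m}(Z_j^2-1)=O(2^{2m/3})$ almost surely. So the second random sum is $O(2^{2m_t/3})=o(\Omega(t))$. Bounded values of $t$ lose a multiple of $a^2$ and can be ignored. Hence, almost surely as $a\to\infty$,
$$\sup_tS_a(t)=a^2/2+aZ-\{1+o(1)\}R(a)+o(a).\tag{14}$$

**Step 2: the critical value.** By Theorem 4.1(a), the critical value is at most $z^2/2+O(\log z)$. For a lower bound, note that $1-w_1\le8/t$ and $\sum_m2^m\log(1+u_m)=o(t)$. The root variable exceeds $z$ in absolute value with probability $2\gamma$, and on that event
$$\sup_tS_0(t)\ge z^2/2-\inf_t\{4z^2/t+o(t)\}=z^2/2-o(z).$$
By Theorem 4.1(b), every limit point in $n$ of the critical value is thus $z^2/2+o(z)$. With (14), this proves (a) and gives
$$\mathcal P_\gamma(a)=\Phi\{v-R(a)/a\}+o(1),\qquad a=z+v.\tag{15}$$

**Step 3: the criterion.** We have $a^2B/2+\Omega\ge a\sqrt{2B\Omega}$, with equality when the two terms are equal. The limit points of $R(a)/a$ therefore lie between the lower and upper limits of $\sqrt{2B(t)\Omega(t)}$ as $t\to\infty$.

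Conversely, suppose $R(a)=o(a)$. A minimiser then has $\Omega=o(a)$ and $B=o(1/a)$. By monotonicity, $B\Omega=o(1)$ at the point where $\Omega=a$. So $R(a)/a\to0$ if and only if $B\Omega\to0$.

Write $b_m=2^me_m$. If $\rho_m=4^m$ and $b_m\to0$, then
$$B(t)\lesssim\sum_me_m\min(1,8^{m-m_t})=o(2^{-m_t}),$$
which proves the assertion about geometric weights.

Now let $\rho_m=m^2$, $k=\log_2t$ and $\tau=t/k^2$. Then $\Omega(t)\asymp\tau$ and
$$\tau B(t)=k^{-2}\sum_mm^2b_mw_m.\tag{16}$$
For each $\eta>0$, $w_m\to1$ uniformly over $m\le(1-\eta)k$. For $m>k$, $m^2w_m\le2^{k-m}$.

If (16) tends to zero, its terms with $k/4<m\le k/2$ give the condition in (b). If that condition holds, then $b_m$ is bounded and the terms with $m>k$ are negligible. Grouping the other levels dyadically shows that (16) tends to zero. This proves (b).

**Step 4: Gaussian alternatives.** For the variance shift, $g=\{(\Phi^{-1})^2-1\}/\sqrt2$ and $g'(u)\sim-\sqrt2/u$ at zero. The leftmost Haar coefficient alone gives $\liminf b_m>0$. Thus (16) diverges, which proves (d).

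For the mean shift, $g=\Phi^{-1}$ and $g'(u)\sim1/\{u\sqrt{2\log(1/u)}\}$. Put $h=2^{1-m}$. For fixed $i$, the squared Haar coefficient on $[ih,(i+1)h]$ is asymptotic to $hd_i^2/\{2\log(1/h)\}$, because
$$d_i=\int_i^{i+1/2}\{\log(y+\tfrac12)-\log y\}\,dy.$$
For $i+1\le h^{-1/2}$ the squared coefficient is at most $Ch/\{(i+1)^2\log(1/h)\}$. The other intervals in $[0,1/2]$ contribute $O(h^{3/2})$ in total. By dominated convergence, symmetry and (16),
$$b_m\sim\frac{2\sum_id_i^2}{m\log2},\qquad\tau B(t)\longrightarrow\frac{\sum_id_i^2}{\log2}.\tag{17}$$

It remains to evaluate $\Omega$. We have $u_m=\tau2^{-m}(k/m)^2$. The factor $k/m$ tends to 1 when $m-m_t$ is bounded, and the terms of $\Omega$ decay geometrically away from $m_t$. Hence
$$\frac{4\Omega(t)}\tau=\sum_{m\in\mathbb Z}f(\tau2^{-m})+o(1),\qquad f(u)=\frac{\log(1+u)}u-\frac1{1+u}.$$
The Mellin transform of $f$ is
$$\int_0^\infty f(u)u^{\zeta-1}\,du=\frac{\pi\zeta}{(1-\zeta)\sin\pi\zeta},\qquad|\operatorname{Re}\zeta|<1.$$
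By Poisson summation, the series equals $(1+\vartheta)/\log2$, where
$$|\vartheta|\le2\sum_{r\ge1}\frac\pi{\sinh(2\pi^2r/\log2)}<10^{-11}.$$
With (17), this gives $\sqrt{2B\Omega}=\kappa\sqrt{1+\vartheta}+o(1)$. Part (c) now follows from Step 3 and (15). ∎
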